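# A Short Convergence Proof for Accelerated Approximate Newton

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton-type methods with a cheap random Hessian approximation are a common tool in large-scale learning. Ye, Luo and Zhang (2020) proved that Nesterov's momentum improves their local rate from $\eta$ to $1-\sqrt{1-\eta}$. That proof carries three perturbation terms through a Lyapunov computation and then estimates each of them. We give a shorter proof, with a smaller constant. We freeze both the objective and the metric at the extrapolated point. The frozen energy satisfies an inequality with no error term, and one uniform bound compares it with the true energy. The same two facts cover inexact Newton steps and give a local constant that does not involve the condition number.

**Keywords:** Nesterov's Acceleration, Approximate Newton, Lyapunov Function

## 1. Introduction

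Training a model on $n$ samples usually means solving a problem of the form

$$\min_{x\in\mathbb R^d}F(x)\triangleq\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$

When $n$ and $d$ are large, the Hessian of $F$ is too expensive to use, and it is replaced by a sub-sampled or sketched matrix (Byrd et al., 2011; Pilanci and Wainwright, 2017). The resulting approximate Newton methods converge locally at a linear rate $\eta$ set by the quality of that matrix (Ye et al., 2017). A cheap approximation makes $\eta$ close to one.

Ye et al. (2020) added the momentum of Nesterov (1983) to these methods. Their main result, Theorem 2 of that paper, says that a suitable energy $V^{(t)}$ satisfies

$$\mathbb E\big[V^{(t+1)}\big]\le\big(1-\sqrt{1-\eta}\big)V^{(t)}+\gamma\varphi\,\big[V^{(t)}\big]^{3/2}.$$

Here $\gamma$ is the Lipschitz constant of the Hessian and $\varphi$ is explicit. Two mismatches make the proof long. The objective is not quadratic, and the energy uses a metric attached to the minimizer while the step uses one attached to the current point. Both enter the momentum computation and leave several kinds of error behind.

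In this paper, we remove both mismatches before doing any computation. We replace the energy by a quadratic function $W$ built at the extrapolated point and show that, with $\theta=\sqrt{1-\eta}$,

$$\mathbb E\,W(\text{next state})\le(1-\theta)\,W(\text{current state})+\theta\,W(\text{optimal state}).$$

If $W$ is within $\delta$ of the true energy at these three states, the theorem follows with remainder $2\delta$.

Our contributions are the following.

- We prove the theorem of Ye et al. (2020) for the same energy, with the same rate and a smaller constant. Besides elementary convexity, the proof uses only Taylor's bound.
- We obtain their theorem on inexact steps by bounding one additional inner product.
- We show that the condition number can be removed from the constant, in a region that contains every state at which their bound guarantees a decrease.

**Organization.** Section 2 fixes notation and assumptions. Section 3 recalls the algorithm and states the results, and Section 4 concludes. The proofs follow in the appendices. Appendix A alone is the complete proof of the main theorem.

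### 1.1. Related Work

The only earlier proof of the theorem that we know is in Appendix B of Ye et al. (2020). We keep its energy, its use of the second matrix inequality in Eqn. (3) to discard the term quadratic in the step, and its use of strong convexity to bound distances by the energy. The preprint of Ye and Zhang (2017) also passes to a quadratic problem. It linearizes the iteration at the minimizer with unquantified remainders, and for quadratic objectives it bounds the norm of the expected gradient.

Energies of this type appear in Wilson et al. (2021). Tu et al. (2017) used one for random preconditioners, in the metric given by the inverse of their mean. Siegel (2019) and Omiya et al. (2026) analyzed other randomized accelerated schemes. These results do not cover a metric that changes with the iterate. For changing diagonal preconditioners, Trifonov et al. (2025, Lemma 4) measured both sides of a one-step inequality in the current metric, as we do. Their rate depends on the global condition number.

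Our Lemma 6 adapts a classical argument. One compares the new iterate with a convex combination of the old iterate and the minimizer, and then uses convexity of the squared norm (see Tseng, 2008; Lin et al., 2014; Chambolle and Pock, 2016). What we add is to run this argument on the frozen energy and leave its value at the optimal state on the right-hand side. This reduces the error analysis to a single estimate.

## 2. Notation and Preliminaries

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. For symmetric matrices, $B\preceq A$ means that $A-B$ is positive semi-definite. For $A\succeq0$, we put $\|x\|_A=\sqrt{x^TAx}$.

### 2.2. Assumptions

We do not use the finite-sum form of Eqn. (1).

**Assumption 1** The function $F$ is $\mu$-strongly convex, with $\mu>0$. Its minimizer is $x^*$.

**Assumption 2** The gradient of $F$ is $L$-Lipschitz. We write $\kappa=L/\mu\ge1$.

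**Assumption 3** The Hessian of $F$ exists and is $\gamma$-Lipschitz on an open convex neighborhood $U$ of $x^*$.

For $y\in U$, let $Q_y(a)=F(y)+\langle\nabla F(y),a-y\rangle+\frac12\|a-y\|^2_{\nabla^2F(y)}$ be the Taylor model at $y$. For $a\in U$, integration along the segment from $y$ to $a$ gives the standard bounds (Nesterov, 2018, Lemma 1.2.4)

$$|F(a)-Q_y(a)|\le\frac\gamma6\|a-y\|^3,\qquad\|\nabla F(a)-\nabla Q_y(a)\|\le\frac\gamma2\|a-y\|^2.\tag{2}$$

## 3. Accelerated Approximate Newton

Fix $0<\eta<1$ and put $\theta=\sqrt{1-\eta}$. At a point $y^{(t)}$, the method draws a random positive definite matrix $H^{(t)}$. Throughout, $\mathbb E$ is the expectation over step $t$ given the past. The matrix $\bar H^{(t)}\triangleq\big(\mathbb E[(H^{(t)})^{-1}]\big)^{-1}$ is required to satisfy, almost surely,

$$\theta^2\bar H^{(t)}\preceq\nabla^2F(y^{(t)})\preceq\bar H^{(t)},\qquad\bar H^{(t)}+\nabla^2F(y^{(t)})\preceq2H^{(t)}.\tag{3}$$

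The same construction at $x^*$ gives $H^*$ and $\bar H^*$. In particular, $\bar H^*\succeq\nabla^2F(x^*)\succeq\mu I$.

**Algorithm 1** (Ye et al., 2020). Choose $x^{(0)}$ and $x^{(1)}$ near $x^*$. For $t=1,2,\dots$, set

$$y^{(t)}=x^{(t)}+\frac{1-\theta}{1+\theta}\big(x^{(t)}-x^{(t-1)}\big),\qquad x^{(t+1)}=y^{(t)}-[H^{(t)}]^{-1}\nabla F(y^{(t)}).\tag{4}$$

The construction is assumed to depend continuously on the point, in the sense that for a constant $\varsigma\ge0$,

$$\|\bar H^{(t)}-\bar H^*\|\le\gamma\varsigma\,\|y^{(t)}-x^*\|.\tag{5}$$

We call step $t$ *local* if $x^{(t)}$, $y^{(t)}$ and, almost surely, $x^{(t+1)}$ lie in $U$.

### 3.1. Theoretical Analysis

The energy is

$$V^{(t)}\triangleq F(x^{(t)})-F(x^*)+\frac{\theta^2}2\|v^{(t)}-x^*\|^2_{\bar H^*},\qquad v^{(t)}=x^{(t-1)}+\frac1\theta\big(x^{(t)}-x^{(t-1)}\big).\tag{6}$$

All our constants are values of the function

$$\Phi(K)\triangleq\frac{\frac83K^3+8(1+K)^2\varsigma}{(1+\theta)^3\mu^{3/2}}.\tag{7}$$

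**Theorem 1** *Let Assumptions 1–3 and Conditions (3) and (5) hold. Then every local step of Algorithm 1 satisfies*

$$\mathbb E\big[V^{(t+1)}\big]\le(1-\theta)V^{(t)}+\gamma\,\Phi(\kappa)\big[V^{(t)}\big]^{3/2}.\tag{8}$$

*Moreover, $\Phi(\kappa)\le\varphi$, where $\varphi$ is the constant in Theorem 2 of Ye et al. (2020):*

$$\varphi=\frac{272\kappa^3+12(\theta^3+\kappa^2)\varsigma}{(1+\theta)^3\mu^{3/2}}+\frac{32L(1+\theta^2)\varsigma}{(1+\theta)^3\mu^{5/2}}.\tag{9}$$

**Remark 2** *Our wording differs from the printed theorem in three places. In each, we state what the original proof uses.*

1. *The printed update has a minus sign before the momentum. This is a misprint: Eqn. (23) of that paper is equivalent to the plus sign, and the theorem fails with the minus sign.*
2. *The continuity condition is printed for the pair $y^{(t)},y^{(t+1)}$, but Lemma 14 of that paper applies it in the form (5). If the printed condition holds for all starting points near $x^*$, it implies (5) near $x^*$. If it is imposed on a single run only, the theorem fails.*
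3. *The original proof applies Taylor's bound between $y^{(t)}$ and each of $x^{(t)}$, $x^{(t+1)}$ and $x^*$, so it also concerns local steps. A step is automatically local if $U=\mathbb R^d$ or if $V^{(t)}$ is small enough.*

*Appendix D verifies these claims.*

**Remark 3** *Table 1 compares the two proofs. In ours, the lemma that produces the rate involves none of $\gamma$, $\varsigma$, $\mu$ and $L$, and the lemma that produces the remainder involves no expectation.*

| | Ye et al. (2020) | This paper |
|---|---|---|
| Momentum computation | True objective, two metrics | Quadratic model, one metric |
| Errors left by that computation | $\Delta_1,\Delta_2,\Delta_3$ | None |
| Error estimates | One for each $\Delta_i$ | One comparison of energies |
| Inexact steps | Computation and estimates repeated | One more inner product |

Table 1: Structure of the two proofs.

### 3.2. Inexact Solution of Sub-problem

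In practice, the linear system in Eqn. (4) is often solved only approximately. A small relative residual changes the rate only slightly.

**Theorem 4** *In the setting of Theorem 1, let $x^{(t+1)}=y^{(t)}-p^{(t)}$, where*

$$\|H^{(t)}p^{(t)}-\nabla F(y^{(t)})\|\le r\epsilon_0\|\nabla F(y^{(t)})\|,\qquad0\le\epsilon_0<1,\qquad0\le r\le\frac{\theta^2(1+\theta)^2}{8(1+2\theta^2)\kappa^2}.$$

*Then every local step satisfies*

$$\mathbb E\big[V^{(t+1)}\big]\le\Big(1-\theta+\frac{\epsilon_0}2\Big)V^{(t)}+\gamma\,\Phi(7\kappa/6)\big[V^{(t)}\big]^{3/2}.$$

The numerator of $\Phi(7\kappa/6)$ is at most $5\kappa^3+19(\kappa+\kappa^2)\varsigma$. Hence this result contains Theorem 5 of Ye et al. (2020), which has rate $1-\theta+\epsilon_0$, the same denominator, and a numerator of at least $62\kappa^3+16\sqrt2(\kappa+\kappa^2)\varsigma$.

### 3.3. Dependence on the Condition Number

The condition number enters Theorem 1 only through a bound on the length of the step. Near the minimizer, a better bound is available.

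**Theorem 5** *In the setting of Theorem 1, suppose that $4\gamma^2V^{(t)}\le(1+\theta)^2\mu^3$. Then Eqn. (8) holds with $\Phi(2)$ in place of $\Phi(\kappa)$.*

When this extra hypothesis fails, Eqn. (9) gives $\gamma\varphi[V^{(t)}]^{3/2}>34V^{(t)}$. Thus Theorem 5 applies whenever the original bound guarantees a decrease.

## 4. Conclusion

The local rate of accelerated approximate Newton follows from a convexity inequality for a frozen quadratic energy and one bound on the error made by freezing. Keeping these two steps apart shortens the proof and improves the constants. It also shows that the explicit powers of $\kappa$ in the remainder are unnecessary near the minimizer.

## Appendix A. Proof of Theorem 1

Translate so that $x^*=0$ and $F(x^*)=0$. Fix $t$, and drop the superscript from $x^{(t)}$, $y^{(t)}$, $H^{(t)}$ and $V^{(t)}$. Write

$$g=\nabla F(y),\quad A=\nabla^2F(y),\quad M=\bar H^{(t)},\quad p=H^{-1}g,\quad w=\theta v^{(t)},\quad u=y-(1-\theta)x.$$

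Since $w=x-(1-\theta)x^{(t-1)}$, one step maps the state $(x,w)$ to $(y-p,\,u-p)$, and Eqn. (4) gives

$$y=\frac{x+w}{1+\theta},\qquad x-y=\frac{\theta x-w}{1+\theta},\qquad u=\frac{\theta^2x+w}{1+\theta}=(1-\theta)w+\theta^2y.\tag{10}$$

Define the true and the frozen energy of a state $(a,b)$ by

$$\mathcal V(a,b)=F(a)+\tfrac12\|b\|^2_{\bar H^*},\qquad W(a,b)=Q_y(a)+\tfrac12\|b\|_M^2.$$

Then $\mathcal V(x,w)=V$, $\mathcal V(y-p,u-p)=V^{(t+1)}$ and $\mathcal V(0,0)=0$.

Strong convexity and $\bar H^*\succeq\mu I$ give $V\ge\frac\mu2(\|x\|^2+\|w\|^2)\ge\frac\mu4(\|x\|+\|w\|)^2$. Hence, by Eqn. (10),

$$\|y\|,\ \|x-y\|,\ \|u\|,\ \tfrac12\|w\|\ \le\ \rho\triangleq\frac2{1+\theta}\sqrt{\frac V\mu}.\tag{11}$$

**Proof of Theorem 1** Condition (3) gives $H\succeq\frac12(A+M)\succeq A\succeq\mu I$, so $\|p\|\le L\|y\|/\mu\le\kappa\rho$. By Lemma 7 below with $K=\kappa$, the two energies differ by at most $\delta=\frac12\gamma\Phi(\kappa)V^{3/2}$ at the three states. Lemma 6 then yields

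$$\mathbb E\big[V^{(t+1)}\big]\le\delta+(1-\theta)(V+\delta)+\theta\delta=(1-\theta)V+2\delta,$$

which is Eqn. (8). Finally, $\Phi(\kappa)\le\varphi$ because $8(1+\kappa)^2\le12\kappa^2+32\kappa$ for $\kappa\ge1$. ■

It remains to prove the two lemmas.

**Lemma 6** *We have $\mathbb E\,W(y-p,u-p)\le(1-\theta)W(x,w)+\theta W(0,0)$.*

**Proof** Since $g=Hp$, expanding the square gives

$$W(y-p,u-p)=F(y)-\langle Mp,u\rangle+\tfrac12\|u\|_M^2+\tfrac12p^T(A+M-2H)p.\tag{12}$$

The last term is nonpositive by Condition (3), and $\mathbb E[Mp]=g$ by the definition of $M$. Therefore

$$\begin{aligned}\mathbb E\,W(y-p,u-p)&\le F(y)-\langle g,u\rangle+\tfrac12\|u\|_M^2\\&\le(1-\theta)\Big[F(y)+\langle g,x-y\rangle+\tfrac12\|w\|_M^2\Big]+\theta\Big[F(y)-\langle g,y\rangle+\tfrac12\|\theta y\|_M^2\Big].\end{aligned}$$

The second line uses $u=y-(1-\theta)x$ in the linear term, and convexity of $\|\cdot\|_M^2$ at $u=(1-\theta)w+\theta(\theta y)$. The first bracket is at most $W(x,w)$ because $A\succeq0$. The second is at most $W(0,0)$ because $\theta^2M\preceq A$. ■

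**Lemma 7** *Let $K\ge1$, and let $p$ be any vector with $\|p\|\le K\rho$ and $y-p\in U$. Then $|\mathcal V-W|\le\frac12\gamma\Phi(K)V^{3/2}$ at each of the states $(y-p,u-p)$, $(x,w)$ and $(0,0)$.*

**Proof** By Eqn. (11), each of these states $(a,b)$ has $\|a-y\|\le K\rho$ and $\|b\|\le(1+K)\rho$. Eqns. (2) and (5) give

$$|\mathcal V(a,b)-W(a,b)|\le\frac\gamma6\|a-y\|^3+\frac{\gamma\varsigma}2\|y\|\,\|b\|^2\le\frac{\gamma\rho^3}2\Big(\frac{K^3}3+(1+K)^2\varsigma\Big)=\frac12\gamma\Phi(K)V^{3/2}.\qquad■$$

## Appendix B. Proof of Theorem 4

We keep the notation of Appendix A, except that now $p=p^{(t)}$.

**Proof of Theorem 4** Put $e=Hp-g$. Then $\|e\|\le r\epsilon_0L\rho$. Since $r\le1/6$, we also have $\|p\|\le\frac76\kappa\rho$, so Lemma 7 applies with $K=7\kappa/6$.

The right-hand side of Eqn. (12) gains the term $\langle e,p\rangle$, and now $\mathbb E\langle Mp,u\rangle=\langle g,u\rangle+\mathbb E\langle e,H^{-1}Mu\rangle$. Thus the bound of Lemma 6 holds after adding

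$$\mathbb E\langle e,\,p-H^{-1}Mu\rangle\le r\epsilon_0L\rho\,\big(2+\theta^{-2}\big)\kappa\rho=r\epsilon_0\,\frac{4(1+2\theta^2)\kappa^2}{\theta^2(1+\theta)^2}\,V\le\frac{\epsilon_0}2V.$$

Here we used $\|H^{-1}\|\le1/\mu$ and $\|M\|\le L/\theta^2$. The two lemmas now combine as in the proof of Theorem 1. ■

## Appendix C. Proof of Theorem 5

In the notation of Appendix A, the hypothesis reads $\gamma\rho\le\mu$. By Lemmas 6 and 7, it suffices to show that $\|p\|\le2\rho$.

**Proof of Theorem 5** By Eqn. (11), every $z$ on the segment from $0$ to $x$ has $\|z-y\|\le\rho$. Hence $A\preceq\nabla^2F(z)+\mu I\preceq2\nabla^2F(z)$. Taylor's formula at $0$ then gives $F(x)\ge\frac14\|x\|_A^2$, and the case $z=0$ gives $A\preceq2\bar H^*$. Therefore

$$V\ge\tfrac14\big(\|x\|_A^2+\|w\|_A^2\big)\ge\tfrac18(1+\theta)^2\|y\|_A^2,\qquad\text{that is,}\qquad\|y\|_A^2\le2\mu\rho^2.$$

Since $H\succeq A\succeq\mu I$, we have $\mu\|H^{-1}Ay\|^2\le y^TAH^{-1}Ay\le\|y\|_A^2$. The second bound in Eqn. (2), at $a=0$, gives $\|g-Ay\|\le\gamma\rho^2/2\le\mu\rho/2$. Thus

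$$\|p\|\le\|H^{-1}Ay\|+\frac1\mu\|g-Ay\|\le\Big(\sqrt2+\frac12\Big)\rho\le2\rho.\qquad■$$

## Appendix D. Details for Remark 2

Nothing in this appendix is used in the proofs above. We again take $x^*=0$. Both examples have $d=1$, $F(x)=x^2/2$ and $\theta=1/2$, so every deterministic $H\in[1,4]$ satisfies Condition (3). Their starting points are proportional to a small $s>0$. The remainder in the theorem is then $O(s^3)$, and the theorem asserts that $V^{(2)}\le\frac12V^{(1)}+O(s^3)$.

**The sign.** Take $H^{(t)}=H^*=4$, $x^{(0)}=2s$ and $x^{(1)}=s$. With a minus sign in Eqn. (4), we get $y^{(1)}=4s/3$ and $x^{(2)}=s$. Then $V^{(1)}=s^2/2$ and $V^{(2)}=s^2$, which contradicts the assertion.

**The continuity condition.** The printed condition is $\|\bar H^{(t+1)}-\bar H^{(t)}\|\le\gamma\varsigma\|y^{(t+1)}-y^{(t)}\|$. Suppose that the construction satisfies it for all starting points near $0$. Given $y$ near $0$, put $\beta=\frac{1-\theta}{1+\theta}$ and start from $x^{(1)}=-y/\beta$ and $x^{(0)}=(1+1/\beta)x^{(1)}$. Then $y^{(1)}=0$, $x^{(2)}=0$ and $y^{(2)}=y$. The printed condition at $t=1$ is exactly Condition (5) at $y$.

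Along a single run, the printed condition need not constrain $\bar H^*$. Take $H=4$ away from $0$ and $H^*=1$, and start from $x^{(0)}=0$ and $x^{(1)}=s$. Then $x^{(t)}=t2^{1-t}s$ and $y^{(t)}=\frac43x^{(t+1)}\ne0$, so the printed condition holds with $\varsigma=0$. However, $V^{(1)}=s^2$ and $V^{(2)}=5s^2/8$, which again contradicts the assertion.

**Locality.** Suppose that $U$ contains the closed ball of radius $(1+\kappa)\rho$ about $0$, as it does for small $V^{(t)}$. Eqn. (11) puts $x^{(t)}$ and $y^{(t)}$ in this ball. The bound $\|p\|\le\kappa\rho$ then puts $x^{(t+1)}$ in it as well.
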